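# The Integrality Gap of the Connection Constraints for the Single Truck and Trailer Routing Problem with Satellite Depots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single truck and trailer routing problem with satellite depots (STTRPSD), a first-level trip tows a trailer between parking places, from which the truck alone serves customers on second-level trips. In the formulation of Belenguer et al. (2016), only the connection constraints contain edge variables of both levels. We ask how much the linear relaxation can lose by joining the levels in this way. We assume metric distances, and that towing costs $M\ge1$ times as much per unit distance as driving the truck alone. As $M$ grows, the worst-case integrality gap lies between $(1.92-o(1))\ln M$ and $(2+o(1))\ln M$. The upper bound needs only the connection constraints, and the lower bound persists when the complete convex hull of each level is added. For the original case $M=1$, the worst-case gap lies between $2$ and $17/2$. In the Euclidean plane and in planar networks, it is bounded independently of $M$. Finally, we give new inequalities, separable by minimum cuts, that reduce the gap to an absolute constant for all metrics and all $M\ge 1$.

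*Keywords:* truck and trailer routing problem; integrality gap; cutting planes; worst-case analysis

## 1. Introduction

The STTRPSD arises when customers cannot be reached by a truck that is pulling its trailer, as in milk collection. A solution has a first-level trip that takes the trailer from the main depot through some of the satellite depots. From these satellites, the truck serves the customers on closed second-level trips of limited capacity.

Villegas et al. (2010) and Accorsi and Vigo (2020) develop metaheuristics for the problem. Belenguer et al. (2016) give a two-index formulation, strengthen it with co-circuit, depot-degree, comb, and other inequalities, and solve it by branch-and-cut. Their root gaps average 4.13% on small instances and 8.63% on large ones. They attribute this to small fractional values of the satellite variables, and they suggest looking for further inequalities specific to the problem.

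Apart from the connection constraints, each of their inequalities concerns one level only. This raises a question that appears not to have been studied: how weak can the bound remain if each level is described perfectly and the connection constraints join the two? The inequalities do not depend on the costs, so we test them with a factor $M\ge1$ on first-level distances. Separate trailer costs also appear in the model of Drexl (2011).

Worst-case results are known for several related problems. Harks, König, and Matuschke (2013) give constant-factor approximations for capacitated location routing. Deppert, Kaul, and Mnich (2023) show that the multidepot subtour relaxation has gap two. Gupta et al. (2001) and Swamy and Kumar (2004) obtain constant gaps for connected facility location. They use assignment variables for every customer, which the two-index formulation does not have.

The closest work is that of Goyal, Olver, and Shepherd (2011) on robust network design, which builds on Chekuri et al. (2007). They use expanders to show that an optimal single-sink rent-or-buy network on $n$ nodes can cost $\Omega(\log n)$ times as much as capacities satisfying the corresponding cut condition. They also record an $O(\log n)$ upper bound due to Gupta. Our logarithmic lower bound adapts their expander idea, but it must also place the fractional point inside the integer hull of each routing level. Our upper bounds do not grow with the number of nodes, and they also sharpen Gupta's bound in that single-sink setting (Remark 1).

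In this paper we show that, for metric distances and $M\to\infty$, the worst-case gap lies between $(\frac43-o(1))\log_2M$ and $(2+o(1))\ln M$. The two leading constants differ by less than 4%. Thus inequalities that concern a single level, known or not, cannot change the order of the gap and can barely change its leading constant. We then identify two conditions that each remove the logarithm: planar distances, or one new family of inequalities involving both levels.

Section 2 defines the relaxations, and §3 introduces the new inequalities. Sections 4 and 5 give the upper and lower bounds, and §6 concludes. The three longer proofs are in the appendix.

## 2. Integer Programming Model and Relaxations

Let $V=\{0\}\cup V_d\cup V_c$ consist of the main depot, $p$ satellites, and the customers. Distances $c$ on $V$ are symmetric and satisfy the triangle inequality, and distinct nodes may share a location. We write $c(v,W)$ for the distance from $v$ to a set $W$, and $B(v,t)=\{v'\in V:c(v,v')\le t\}$.

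The truck capacity is scaled to one, so demands satisfy $0<q_j\le1$. The truck and trailer together can hold all the demand. For $S\subseteq V$, let $D(S)$ be the demand of the customers in $S$, let $k(S)=\lceil D(S)\rceil$, and let $\delta(S)$ be the set of edges with exactly one end in $S$. Put $K=k(V_c)$.

Variables $y$ count first-level traversals of edges within $\{0\}\cup V_d$. Variables $x$ count second-level traversals of edges that join a customer to a customer or a satellite. Variable $z_i$ indicates that satellite $i$ is used. With $X=c\cdot x$ and $Y=c\cdot y$, the objective is

$$Z=X+MY, \tag{1}$$

and OPT is its minimum over STTRPSD solutions. The connection constraints are

$$\sum_{j\in S_c}\ \sum_{i\in (V_c\cup V_d)\setminus(S_c\cup S_d)}x_{ij}+k(S_c)\,y(\delta(S_d))\ge 2k(S_c),\qquad S_c\subseteq V_c,\ S_d\subseteq V_d. \tag{2}$$

The *weak relaxation*, with value $LB_w$, minimizes (1) subject only to (2) and $x,y\ge0$.

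The *strong relaxation*, with value $LB_s$, also requires $(y,z)\in P_1$ and $(x,z)\in P_2$, defined as follows.

- $P_1$ is the convex hull of the first-level trips, with $z$ marking the visited satellites.
- $P_2$ is the convex hull of the feasible sets of second-level trips, with $z$ marking the used satellites. Only sets with the TI-property are included, meaning that no two trips from one satellite have total demand at most one.

Every constraint of Belenguer et al. (2016) other than (2), including their optimality cuts, is valid for $P_1$ or for $P_2$. The bound from exact separation of all their families therefore lies between $LB_w$ and $LB_s$. The strong relaxation becomes exact if $z$ is required to be integer.

Let $\Gamma_w(M)$ and $\Gamma_s(M)$ be the suprema of $\mathrm{OPT}/LB_w$ and $\mathrm{OPT}/LB_s$ over instances with factor $M$ and $\mathrm{OPT}>0$. Table 1 summarizes the results.

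**Table 1. Worst-Case Gaps for Metric Distances and $M\ge 1$**

| Setting | Result | Propositions |
|---|---|---|
| $M\to\infty$ | $(\frac43-o(1))\log_2M\le\Gamma_s(M)\le\Gamma_w(M)\le(2+o(1))\ln M$ | 3, 7 |
| $M=1$ | $2\le\Gamma_s(1)\le 7/2$ and $\Gamma_w(1)\le17/2$ | 2, 6 |
| Euclidean plane or planar network | $\mathrm{OPT}=O(LB_w)$, uniformly in $M$ | 4 |
| New inequalities added | Gap $O(1)$, uniformly in $M$ | 5 |

## 3. Valid Inequalities

For $S\subseteq V$, define

$$\kappa(S)=\min\{y(\delta(U)):S\cap V_d\subseteq U\subseteq V_d\}.$$

This is the connectivity that $y$ provides between the main depot and the satellites in $S$. It is nondecreasing in $S$.

### 3.1. Radial Connection Constraints

The following inequalities combine the radial bound of Haimovich and Rinnooy Kan (1985) with the per-customer cuts of connected facility location. They need no additional variables.

For each customer $j$, order the satellites by their distances $d_{j1}\le\dots\le d_{jp}$ from $j$, and put $d_{j0}=0$. For $l=0,\dots,p-1$, let $U_{jl}\subseteq V_d$ be any set containing the first $l$ of them. The *radial connection constraint* is

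$$c\cdot x\ \ge\ \sum_{j\in V_c}q_j\sum_{l=0}^{p-1}(d_{j,l+1}-d_{jl})\bigl(2-y(\delta(U_{jl}))\bigr). \tag{3}$$

**Proposition 1.** *Inequalities (3) are valid for the STTRPSD.*

*Proof.* Suppose that $j$ is served from its $l^*$th satellite. Then $y(\delta(U_{jl}))\ge2$ for $l\ge l^*$, so the inner sum is at most $2d_{jl^*}$. This is at most the length of the trip serving $j$. The demands on each trip add up to at most one, and (3) follows. □

### 3.2. Separation Procedure

Each set $U_{jl}$ can be chosen independently to minimize $y(\delta(U_{jl}))$. A most violated inequality is therefore found by at most $p|V_c|$ minimum-cut computations on $p+1$ nodes. Its right-hand side is

$$\sum_{j\in V_c}q_j\int_0^{d_{jp}}\bigl(2-\kappa(B(j,t))\bigr)\,dt. \tag{4}$$

## 4. Upper Bounds on the Gap

Throughout this section, $(x,y)\ge0$ satisfies (2). Taking $S_c=S\cap V_c$ and letting $S_d$ attain $\kappa(S)$ gives

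$$x(\delta(S))\ge k(S)\bigl(2-\kappa(S)\bigr),\qquad S\subseteq V. \tag{5}$$

In particular, $y(\delta(0))=\kappa(V)\ge2$.

We use two standard facts about edge weights $u\ge0$. First, every $f:V\to\mathbb R_+$ satisfies

$$\int_0^\infty u(\delta(\{f>s\}))\,ds=\sum_{\{v,v'\}}u_{vv'}|f(v)-f(v')|. \tag{6}$$

Second, if $u(\delta(S))\ge2$ whenever $S$ separates two nodes of a set $J$, then some tour through $J$ has length at most $\frac32\,c\cdot u$. This *tour bound* follows from Wolsey (1980) and the parsimonious property of Goemans and Bertsimas (1993).

### 4.1. Customer Groups and the Case $M=1$

By (5), the tour bound applies to $x+y$ and $J=V_c\cup\{0\}$. It gives a *giant tour* of length $T\le\frac32(X+Y)$.

Make each customer with demand above $1/2$ a group by itself. Scan the other customers in tour order, and cut them greedily into maximal consecutive groups of demand at most one. All groups but at most one have demand above $1/2$. A set $S$ containing $r\ge1$ groups thus has $D(S)>(r-1)/2$, and hence $r\le2k(S)$.

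Let $\lambda_G$ be the length of the path through group $G$ in tour order, so that $\sum_G\lambda_G\le T$. Any satellite $i$ can serve $G$ by a trip of length at most $2\lambda_G+2c(i,G)$.

Choose a satellite nearest to $G$ as its *center*. Let $i(j)$ be the center of the group of $j$, and put $a_j=c(j,i(j))$. The set $S_t=\{j\in V_c:c(j,V_d)>t\}$ has $\kappa(S_t)=0$, so it contains at most $2k(S_t)\le x(\delta(S_t))$ groups. Integrating over $t$ with (6) gives

$$\sum_Gc(G,V_d)\le X,\qquad\text{and hence}\qquad\sum_jq_ja_j\le T+X\le\tfrac52Z. \tag{7}$$

**Proposition 2.** $\Gamma_w(1)\le17/2$ *and* $\Gamma_s(1)\le7/2$.

*Proof.* Serving every group from its center costs at most $2T+2X$. Adding detours from the giant tour to the centers and shortcutting gives a first-level trip of length at most $T+2X$. The total is at most $\frac{17}2Z$.

If $(x,z)\in P_2$, some feasible set of second-level trips has length at most $X$. Its union with the giant tour is connected and Eulerian, so it shortcuts to a suitable first-level trip. The total cost is at most $T+2X\le\frac72Z$. □

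### 4.2. Rounding Procedure

Fix $0<\varepsilon\le1/10$ and put $L=M/\varepsilon^2$. All constants hidden by $O(\cdot)$ in §4 are absolute.

Let $\mu(S)=\sum_{j:\,i(j)\in S}q_j$ be the demand whose center lies in $S$. Call $S$ *rich* if $\kappa(S)\ge\varepsilon$ or $\mu(S)\ge L$. The set $V$ is rich, supersets of rich sets are rich, and every rich set contains a satellite. By (5),

$$x(\delta(S))\ge(2-\varepsilon)D(S)\quad\text{whenever $S$ is not rich.} \tag{8}$$

Let $\rho(v)$ be the least $t\ge0$ for which $B(v,t)$ is rich. The triangle inequality gives $|\rho(v)-\rho(v')|\le c(v,v')$. Put

$$\Phi=\sum_{j\in V_c}q_j\rho(j).$$

**Lemma 1.** $\mathrm{OPT}\le(4+O(\varepsilon))\Phi+O(\varepsilon^{-3})Z.$

The proof, in the appendix, builds a cheap random first-level trip that has a satellite within expected distance $(1+O(\varepsilon))\rho(j)$ of each customer $j$. It remains to bound $\Phi$ in each setting.

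### 4.3. General Metrics

Let $m=\min\{M,K,p\}$. The next lemma is also proved in the appendix.

**Lemma 2.** $\Phi\le(\tfrac12+O(\varepsilon))X\ln m+O(\varepsilon^{-1})Z.$

**Proposition 3.** *Every metric instance with $M\ge1$ satisfies*

$$\mathrm{OPT}\le\Bigl(2\ln m+O\bigl(1+(\ln m)^{3/4}\bigr)\Bigr)LB_w.$$

*Proof.* Lemmas 1 and 2 give $\mathrm{OPT}\le(2+O(\varepsilon))X\ln m+O(\varepsilon^{-3})Z$. Take $\varepsilon=\frac1{10}(1+\ln m)^{-1/4}$. □

### 4.4. Planar Metrics

Call $c$ *$\beta$-decomposable* if, for every $R>0$, some random partition of $V$ into parts of diameter at most $R$ separates each pair $v,v'$ with probability at most $\beta c(v,v')/R$. In the Euclidean plane, a randomly shifted square grid of side $R/\sqrt2$ gives $\beta=2$. Shortest-path distances in planar graphs have $\beta=O(1)$ (Klein, Plotkin, and Rao 1993).

**Proposition 4.** *If $c$ is $\beta$-decomposable, then $\mathrm{OPT}\le O(1+\beta)\,LB_w$ for every $M\ge1$.*

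*Proof.* Take $\varepsilon=1/10$ and let $A_R=\{v:\rho(v)/2\le R<\rho(v)\}$. Intersect each part of the random partition at scale $R$ with $A_R$. A resulting set lies in $B(v,R)$ for any of its nodes $v$, so it is not rich. Add (8) over these sets, take expectations, and integrate over $R$. The right-hand side becomes $(2-\varepsilon)\Phi/2$.

An edge $e$ is counted once when exactly one of its ends is in $A_R$. These values of $R$ have measure at most $\frac32c_e$. It is counted twice when both ends are in $A_R$ and are separated, which contributes at most $2\beta c_e\ln2$. Hence $\Phi=O(1+\beta)X$, and Lemma 1 applies. □

### 4.5. Effect of the Radial Connection Constraints

**Proposition 5.** *Add (3) and the degree equation $y(\delta(0))=2$ to the weak relaxation. The resulting gap is bounded by an absolute constant for all metrics and all $M\ge1$.*

*Proof.* Take $\varepsilon=1/10$. The degree equation gives $\kappa\le2$, so the integrand in (4) is nonnegative. It exceeds $2-\varepsilon$ for $t<\rho(j)$, and $\rho(j)\le d_{jp}$. Hence $X\ge(2-\varepsilon)\Phi$, and Lemma 1 applies. □

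**Remark 1.** The proofs of Propositions 3 and 4 use only (5), and they allow $x$ to be positive between satellites. This has a consequence for the setting of Goyal, Olver, and Shepherd (2011). Consider a graph with a sink, a set $J$ of unit-demand terminals, and capacities $u$ such that $u(\delta(S))\ge\min\{M,|S\cap J|\}$ whenever $S$ avoids the sink.

Put the main depot at the sink, a satellite at every node, and a customer of demand one at every terminal. Set $x=2u$ and $y=2u/M$ between satellites. Join each customer to its own satellite with $x=2$, and the main depot to its own satellite with $y=2$.

If the satellites of $S$ include the sink or at least $M$ terminals, then $\kappa(S)\ge2$. Otherwise $x(\delta(S))\ge2k(S)$. Thus (5) holds, and $Z=4\,c\cdot u$. Buying the first-level edges of an optimal solution and renting its second-level edges shows that the rent-or-buy optimum with buying factor $M$ is $O(1+\log M)\,c\cdot u$. In planar graphs it is $O(c\cdot u)$.

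## 5. Worst-Case Instances

### 5.1. A General Construction

A *plan* consists of the following data.

- A set $A$ of sites with a metric of diameter $\Delta$. The main depot is at one site, and $P\subseteq A$ is a set of $n\ge2$ parking sites.
- A number $h_v\ge1$ of *large* customers at each site $v$. We write $h(U)=\sum_{v\in U}h_v$.
- A collection of closed walks on the sites, exactly $\tau\ge1$ of them based at each parking site. A walk may consist of its base alone.
- An assignment of each large customer to a walk through its site, with at most one large customer per walk.

Let $w_{vv'}$ be the total number of traversals of $\{v,v'\}$ by the walks. We require the support of $w$ to connect $A$.

**Lemma 3.** *Let $0<\gamma<1$, and let $\ell\ge\gamma^{-1}\ln h(A)$ be a divisor of $n$. Suppose that*

$$w(\delta(U))+2\tau\,|(U\cap P)\setminus P'|\ge2\lfloor h(U)/2\rfloor+2 \tag{9}$$

*for all nonempty $U\subseteq A$ and all $P'\subseteq P$ with $|P'|\le\gamma n$. Then one can place satellites at the parking sites, add further customers at the sites, and give every large customer a demand above $1/2$, so that*

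$$LB_s\le c\cdot w+M(\ell+1)\Delta.$$

The proof is in the appendix. Nodes at one site are at distance zero. They can be separated by adding an arbitrarily small constant to all distances.

### 5.2. Stars

**Proposition 6.** $\Gamma_s(1)\ge2$.

*Proof.* Take a star with $n$ leaves and spokes of length $1/2$, where $n$ is a large power of two. The leaves are the parking sites, and each has one large customer. The hub holds the main depot and $n$ large customers. Each leaf is the base of $\tau=2$ walks. One stays at the leaf and serves its customer, and the other serves a hub customer and returns. Thus $w=2$ on each spoke and $c\cdot w=n$.

Take $\gamma=1/8$, and suppose that $U$ contains $s$ leaves. If $U$ avoids the hub, then $w(\delta(U))=2s\ge2\lfloor s/2\rfloor+2$. Otherwise the left-hand side of (9) is at least $2(n-s)+4(s-n/8)\ge n+s+2$. Lemma 3, with $\ell=O(\log n)$ a power of two, gives $LB_s\le n+O(\log n)$.

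In an integer solution, no trip serves two large customers. The trips for the large hub customers cost at least $n$. A first-level trip through $s$ leaves costs at least $s$, and the large customer of each other leaf needs a trip of length at least two. Hence $\mathrm{OPT}\ge2n$. □

### 5.3. Cubic Graphs

We use the following fact. For every $\varepsilon>0$ there is $\gamma_0\in(0,1)$ such that, for all large even $n$, some connected cubic graph on $n$ nodes has at least $(1-\varepsilon)|U|$ edges leaving each set $U$ with $|U|\le\gamma_0n$. Almost all cubic graphs have this expansion (Hoory, Linial, and Wigderson 2006, §4.6) and are connected (Bollobás 2001).

**Proposition 7.** $\Gamma_s(M)\ge(\frac43-o(1))\log_2M$ *as* $M\to\infty$.

*Proof.* Fix $0<\varepsilon\le1/10$, and put

$$\tau=\lceil4/\varepsilon\rceil,\qquad t=\left\lceil\frac{\tau+2}{4(1-\varepsilon)}\right\rceil,\qquad\gamma=\gamma_0/4.$$

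Let $n$ be the power of two in $[M\ln^3M,\,2M\ln^3M)$. Let $A=P$ be the node set of a cubic graph as above, with shortest-path distances truncated at $\log_2n$.

Each site has $\tau$ large customers, served by the $\tau$ walks based there. One of these walks makes $t$ round trips to each of the three neighbors, and the others stay at the site. Thus $w=4t$ on each graph edge and $c\cdot w=6tn$.

If $|U|\le\gamma_0n$, then $w(\delta(U))\ge(\tau+2)|U|\ge\tau|U|+2$. Otherwise $|P'|\le|U|/4$, so $2\tau|U\setminus P'|\ge\frac32\tau|U|\ge\tau|U|+2$. Hence (9) holds.

Let $\ell$ be the least power of two that is at least $\gamma^{-1}\ln(\tau n)$. For large $M$, it divides $n$, and $M(\ell+1)\Delta=o(n)$. Lemma 3 gives

$$LB_s\le6tn+o(n)=\bigl(\tfrac32+O(\varepsilon)+o(1)\bigr)\tau n.$$

Now consider an integer solution. If its first-level trip visits more than $\ln^5M$ sites, that trip costs at least $M(\ln^5M-1)$. This exceeds $2\tau n\log_2M$ for large $M$.

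Otherwise put $R=\log_2(M/\ln^3M)$. At most $3\cdot2^R\ln^5M=o(n)$ sites lie within distance $R$ of a visited site. Each large customer at any other site needs its own trip, of length at least $2R$.

In both cases the cost is at least $(2-o(1))\tau n\log_2M$. Divide by the bound on $LB_s$, let $M\to\infty$, and then let $\varepsilon\to0$. □

## 6. Conclusions and Future Work

For metric distances, the connection constraints lose a factor of order $\ln M$ in the worst case, and no improvement to the description of either level alone can prevent this. In the instances of §5, the whole loss comes from small fractional satellite variables. This is the cause that Belenguer et al. (2016) identified experimentally. The radial connection constraints remove the dependence on $M$ and can be separated exactly in polynomial time.

We have not determined the exact leading constant, which lies between $4/(3\ln2)\approx1.92$ and $2$, or the exact gap for $M=1$. The constants in Propositions 4 and 5 have not been optimized, and inequalities (3) have not been tested computationally. Their effect on benchmark root bounds is the natural next question.

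## Appendix. Proofs of the Lemmas

**Proof of Lemma 1.** We build a skeleton by filtering, as in Gupta et al. (2001), and refine it by sampling, in the spirit of Gupta et al. (2007).

*Skeleton.* Let $x'$ put weight $q_j$ on each edge $\{j,i(j)\}$, and set $u=y+(x+x')/L$. By (7), $c\cdot u=O(Z/M)$. We claim that

$$u(\delta(S))\ge\varepsilon\quad\text{for every rich $S$ with }0\notin S. \tag{10}$$

If $\kappa(S)\ge\varepsilon$, then $y(\delta(S))\ge\varepsilon$. Otherwise $\mu(S)\ge L$. In that case $x(\delta(S))\ge D(S)$ by (5), and $x'(\delta(S))\ge\mu(S)-D(S)$, so $u(\delta(S))\ge1$.

Start with $J=\varnothing$ and scan the customers by nondecreasing $\rho$. Add $j$ to $J$ if $c(j,J\cup\{0\})>4\rho(j)$.

For $j\in J$, put $f_j(v)=(2\rho(j)-c(j,v))^+$. Distinct $j,j'\in J$ satisfy $c(j,j')>2\rho(j)+2\rho(j')$. These functions therefore have disjoint supports, and $\sum_{j\in J}|f_j(v)-f_j(v')|\le c(v,v')$. For $0\le s<\rho(j)$, the set $\{f_j>s\}$ is rich and avoids $0$. Thus (6) and (10) give

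$$\varepsilon\sum_{j\in J}\rho(j)\le c\cdot u. \tag{11}$$

For each $j\in J$, inequality (10) and the max-flow min-cut theorem give a flow of value $\varepsilon$ from $B(j,\rho(j))$ to $0$ within the capacities $u$. Add edges of total weight $\varepsilon$ from $j$ to the sources of this flow. By (11), the enlarged vector costs at most $2c\cdot u$, and it gives each $j\in J$ connectivity at least $\varepsilon$ to $0$. After scaling by $2/\varepsilon$, the tour bound yields a tour through $J\cup\{0\}$ of length at most $6c\cdot u/\varepsilon$.

Let $W_0$ consist of one satellite from each ball $B(j,\rho(j))$ with $j\in J$, together with a satellite $s_0$ nearest to $0$. Since $y(\delta(0))\ge2$, we have $2c(0,s_0)\le Y$. Adding detours and shortcutting gives a first-level trip through $W_0$ of length at most

$$8c\cdot u/\varepsilon+Y=O\bigl(Z/(\varepsilon M)\bigr).$$

Put $g(v)=c(v,W_0)$. Every customer satisfies $g(j)\le9\rho(j)$. Indeed, if $j$ is within $4\rho(j)$ of some $j'\in J$ with $\rho(j')\le\rho(j)$, then $g(j)\le5\rho(j)$. Otherwise $c(j,0)\le4\rho(j)$. Then $c(0,s_0)\le5\rho(j)$, because $B(j,\rho(j))$ contains a satellite.

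*Sampling.* For each satellite $i$ with $g(i)>0$, put

$$\theta_i=\frac{\mu(\{i\})}{\varepsilon L}+\frac{1}{\varepsilon^3g(i)}\sum_{e\in\delta(i)}c_ey_e.$$

Form $W$ from $W_0$ by adding each such $i$ independently with probability $1-e^{-\theta_i}\le\theta_i$. Inserting $i$ in the first-level trip adds at most $2g(i)$ to its length. Since $g(i(j))\le a_j+9\rho(j)$, the expected added cost is at most

$$2M\sum_i\theta_ig(i)\le2\varepsilon\sum_jq_j\bigl(a_j+9\rho(j)\bigr)+\frac{4MY}{\varepsilon^3}=O(\varepsilon)\Phi+O(\varepsilon^{-3})Z.$$

We next show that every customer satisfies

$$\mathbb E\,c(j,W)\le(1+200\varepsilon)\rho(j). \tag{12}$$

Write $\rho=\rho(j)$ and $U_t=B(j,t)\cap V_d$, and let $U=U_{(1+\varepsilon)\rho}$. We may assume $g(j)>(1+\varepsilon)\rho$. Then $\rho>0$ and $s_0\notin U$, and $0<g(i)\le11\rho$ for every $i\in U$.

If $\mu(B(j,\rho))\ge L$, then $\sum_{i\in U}\theta_i\ge1/\varepsilon$.

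Otherwise $y(\delta(U_t))\ge\varepsilon$ for all $t\in[\rho,(1+\varepsilon)\rho]$. An edge $e$ between satellites lies in $\delta(U_t)$ for a set of such $t$ of measure at most $c_e$. For $e=\{0,i\}$ with $i\in U$, the measure is at most $c(j,s_0)-c(j,i)\le c(i,s_0)\le2c_e$. Integrating over $t$ gives

$$\sum_{i\in U}\sum_{e\in\delta(i)}c_ey_e\ge\varepsilon^2\rho/2,$$

and therefore $\sum_{i\in U}\theta_i\ge1/(22\varepsilon)$.

In both cases $W$ misses $U$ with probability at most $e^{-1/(22\varepsilon)}\le22\varepsilon$. Since $c(j,W)\le9\rho$ always holds, (12) follows.

*Second level.* Serve each group from the nearest satellite of $W$. A group of demand above $1/2$ has $2c(G,W)\le4\sum_{j\in G}q_jc(j,W)$. The possible remaining group has $2c(G,W)\le2c(G,0)+2c(0,s_0)\le T+Y$. By (12), the expected second-level cost is at most $3T+Y+4(1+200\varepsilon)\Phi$. Adding the first-level cost and shortcutting unused satellites proves the lemma. □

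**Proof of Lemma 2.** We apply (8) to the level sets of normalized exponential weights. The method is related to region growing (Leighton and Rao 1999), exponential-shift clustering (Miller, Peng, and Xu 2013), and partitions of unity glued across scales (Lee and Naor 2005).

Every center but at most one has $\mu$-value above $1/2$, and there are at most $2K$ groups. A set that is not rich therefore contains at most

$$\nu=\min\{p,\,2K,\,2L+1\}\le3m/\varepsilon^2$$

centers. Put $\Lambda=\ln(5\nu/\varepsilon^2)/(1-2\varepsilon)$, and associate with each node the interval

$$I(v)=\bigl[(1-2\varepsilon)\rho(v),\,(1-\varepsilon)\rho(v)\bigr).$$

Fix $R>0$, and let $i$ and $l$ range over the centers whose $\rho$-value exceeds $R$. Define

$$\omega_i(v)=\bigl(e^{\Lambda(1-c(v,i)/R)}-1\bigr)^+,\qquad H(v)=\frac{4\nu}{\varepsilon}+\sum_l\omega_l(v),\qquad\pi_i(v)=\frac{\omega_i(v)}{H(v)}.$$

Let $f_i^R(v)=\pi_i(v)$ if $R\in I(v)$, and $f_i^R(v)=0$ otherwise. The support of $f_i^R$ lies in $B(i,R)$, which is not rich. Thus (6) and (8) give

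$$\sum_{\{v,v'\}}x_{vv'}\int_0^\infty\sum_i|f_i^R(v)-f_i^R(v')|\,dR\ \ge\ (2-\varepsilon)\sum_jq_j\int_0^\infty\sum_if_i^R(j)\,dR. \tag{13}$$

*Right-hand side.* Call $j$ *good* if $a_j\le\varepsilon\rho(j)$. For good $j$ and $R\in I(j)$, we have $\rho(i(j))\ge(1-\varepsilon)\rho(j)>R$ and $a_j/R\le2\varepsilon$. Hence $\omega_{i(j)}(j)\ge4\nu/\varepsilon^2$, which gives $\sum_i\pi_i(j)\ge1/(1+\varepsilon)$. Since $I(j)$ has length $\varepsilon\rho(j)$, the right-hand side of (13) is at least

$$\frac{\varepsilon(2-\varepsilon)}{1+\varepsilon}\sum_{j\text{ good}}q_j\rho(j). \tag{14}$$

*Left-hand side.* Suppose first that $R\in I(v)\cap I(v')$, and put $\sigma=\Lambda c(v,v')/R$. We claim that

$$\sum_i|\pi_i(v)-\pi_i(v')|\le(1+\varepsilon)\sigma. \tag{15}$$

In the definitions above, replace $c(v,i)$ by $(1-t)c(v,i)+t\,c(v',i)$ for $t\in[0,1]$. The resulting $\pi_i$ are continuous and piecewise smooth in $t$.

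Call $i$ active if $\omega_i>0$. Active centers lie in $B(v,R)\cup B(v',R)$. Neither ball is rich, so at most $2\nu$ centers are active. For active $i$, the derivative in $t$ is $\dot\omega_i=s_i(\omega_i+1)$ with $|s_i|\le\sigma$. With sums taken over active centers and $\bar s=\sum_l\pi_ls_l$, differentiation gives

$$\dot\pi_i=\pi_i(s_i-\bar s)+\frac{s_i-\pi_i\sum_ls_l}{H}.$$

Consider the random variable equal to $s_i$ with probability $\pi_i$, and to zero with the remaining probability. Its mean is $\bar s$ and its variance is at most $\sigma^2$. Hence $\sum_i\pi_i|s_i-\bar s|\le\sigma$. The second terms have total absolute value at most $4\nu\sigma/H\le\varepsilon\sigma$. Integrating over $t$ proves (15).

If $R$ lies in exactly one of $I(v)$ and $I(v')$, the inner sum on the left of (13) is at most one. These values of $R$ have measure at most $2|\rho(v)-\rho(v')|\le2c(v,v')$. Also, $\int_{I(v)}dR/R\le\varepsilon/(1-2\varepsilon)$. The left-hand side of (13) is therefore at most

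$$X\left(2+\frac{\varepsilon(1+\varepsilon)\Lambda}{1-2\varepsilon}\right).$$

Compare this with (14), and use $\ln(5\nu/\varepsilon^2)\le\ln m+O(1/\varepsilon)$. The good customers contribute at most $(\frac12+O(\varepsilon))X\ln m+O(X/\varepsilon)$ to $\Phi$. By (7), the others contribute at most $\sum_jq_ja_j/\varepsilon=O(Z/\varepsilon)$. □

**Proof of Lemma 3.** Put $\tau n/\ell$ satellites at each parking site and $N$ *small* customers at every site, where $N$ is sufficiently large. With $\eta=1/(2|V_c|)$, give small customers demand $\eta$ and large customers demand $1/2+\eta$. A nonempty set with $h$ large customers then has $k=\lfloor h/2\rfloor+1$. In particular, a set with at most one large customer fits in the truck, and $K\le h(A)$.

*Second level.* Turn each walk into a trip from its own satellite at the base site. Replace every visit to a site, including the departure and the return, by a path of small customers of that site. Use each small customer exactly once. Insert each large customer into its assigned trip between two small customers of its site.

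Call an edge *inner* if it joins two small customers of the same site. Every other edge has at least one small end. The number of non-inner edges at the small customers of site $v$ is

$$b_v=2h_v+w(\delta(v))+2\tau\,[v\in P],$$

which does not depend on $N$. Site $v$ has $N-b_v/2$ inner edges.

Let $(x,z)$ be the average of this solution over independent uniform permutations of the small customers, and of the satellites, at each site. No satellite has two trips in any of these solutions, so $(x,z)\in P_2$. Moreover, $X=c\cdot w$ and $z_i=\ell/n$ for every satellite.

*First level.* Choose $\ell$ parking sites uniformly at random and visit them in any order, passing through all their satellites. Let $y$ be the average of these trips. Then $(y,z)\in P_1$ with the same $z$, and $Y\le(\ell+1)\Delta$.

*Connection constraints.* Fix $S_c\ne\varnothing$ and $S_d$. Let $F$ be the $x$-term of (2), write $k=k(S_c)$, and let $P'$ be the set of sites meeting $S_d$. Then $y(\delta(S_d))$ is at least twice the probability that a chosen site lies in $P'$.

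Let $\alpha_v$ be the fraction of the small customers of $v$ that lie in $S_c$. Put $n_v=N\min\{\alpha_v,1-\alpha_v\}$ and $U=\{v:\alpha_v>1/2\}$. Let $h'$ count the large customers of $S_c$ at sites outside $U$.

The expected contribution of a non-inner edge to $F$ is affine in each $\alpha_v$ and takes values in $[0,1]$. Rounding $\alpha$ to the indicator of $U$ therefore changes the total of these contributions by at most $\sum_vb_vn_v/N$. The inner edges of $v$ contribute $(2-b_v/N)\,n_v(N-n_v)/(N-1)$. Hence

$$F\ge w(\delta(U))+2\tau|(U\cap P)\setminus P'|+2h'+\sum_v\varphi_v(n_v),$$

where

$$\varphi_v(s)=\Bigl(2-\frac{b_v}N\Bigr)\frac{s(N-s)}{N-1}-\frac{b_vs}N.$$

This function is concave, with $\varphi_v(0)=0$ and $\varphi_v(1)=2-2b_v/N$, and $\varphi_v(N/2)\to\infty$ as $N\to\infty$. For large $N$, it follows that $\varphi_v(n_v)\ge2-2\ell/n\ge0$ whenever $n_v\ge1$. There are four cases.

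1. $U=\varnothing$ and $h'\ge1$. Then $F\ge2h'\ge2k$.

2. $U=\varnothing$ and $h'=0$. Then $k=1$ and some $n_v\ge1$, so $F\ge2-2\ell/n$. If $S_d\ne\varnothing$, then $y(\delta(S_d))\ge2\ell/n$ and (2) holds. If $S_d=\varnothing$, then (2) is a capacity constraint, which holds on $P_2$.

3. $U\ne\varnothing$ and $|P'|\le\gamma n$. By (9), $F\ge2\lfloor h(U)/2\rfloor+2+2h'\ge2k$.

4. $U\ne\varnothing$ and $|P'|>\gamma n$. If $P'=P$, then $y(\delta(S_d))\ge2$ and (2) holds. Otherwise $F\ge2$, because either $w(\delta(U))$ is positive and even, or $U=A$ and $2\tau|P\setminus P'|\ge2$. The chosen sites miss $P'$ with probability at most $e^{-\gamma\ell}\le1/K$. Hence $k\,(2-y(\delta(S_d)))\le2\le F$.

Thus $(x,y,z)$ is feasible for the strong relaxation, and its cost is at most $c\cdot w+M(\ell+1)\Delta$. □
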